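\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\def\Pc{\mathcal{P}}
\def\Lc{\mathcal{L}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}

\title{Convex Truncation for Heavy-tailed $\ell_1$-regression:\\ A Threshold at $d^{3/2}$ Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncating the absolute loss protects $\ell_1$-regression in $\R^d$ against heavy-tailed inputs and outputs, but it destroys convexity. We ask how many variables it takes to restore convexity. We consider all losses that are convex in $D$ variables, $d$ of which are the regression coefficients, and that lie between zero and the absolute loss. For every $d\le D\le d^2$, we determine up to constant factors the smallest bias of such a loss at a given truncation level. Under a second moment condition, it exceeds the bias of non-convex truncation by the factor $\kappa=\min\{\sqrt d,\,d^2/D\}$. Thus $d^{3/2}$ variables do no better than discarding the large observations, and beyond that threshold the improvement is linear in $D$. The optimum is attained by an explicit semidefinite program, whose excess risk is $O(\sqrt{(d+\kappa\log(1/\delta))/n})$ with probability $1-\delta$. At high confidence, no loss in the class with comparable bias improves this rate by more than a factor of order $\sqrt{\log d}$. The threshold $d^{3/2}$ is the same for moments of every order $p>1$.
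\end{abstract}

\section{Introduction}
Let $z_i=(x_i,y_i)\in\R^d\times\R$, $i=1,\dots,n$, be independent samples from a distribution $P$. In $\ell_1$-regression, one looks for a vector $w$ in a domain $\W$ whose risk
\[
R(w)=\E\,|y-x^\top w|
\]
is close to the minimum. Empirical risk minimization (ERM) is a convex problem, but a single large input can move its solution anywhere. \citet{ZZ18} therefore minimize the truncated objective
\begin{equation}\label{eqn:zz}
\frac1{n\alpha}\sum_{i=1}^n\psi\big(\alpha|y_i-x_i^\top w|\big),
\end{equation}
where $\psi$ is a truncation function of \citet{Cat12}. Suppose that all residuals have second moment at most $\sigma^2$. Then truncation at a level $T\approx1/\alpha$ creates a bias of order $\sigma^2/T$, and the confidence $1-\delta$ costs about $T\log(1/\delta)/n$. Up to a logarithm, the resulting excess risk is $\sigma\sqrt{(d+\log(1/\delta))/n}$.

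Problem (\ref{eqn:zz}) is not convex, and \citet{ZZ18} leave its optimization open. There are two natural repairs. The first is to drop the observations of large norm and run ERM on the rest. This keeps $d$ variables, but multiplies $\log(1/\delta)$ by $\sqrt d$. The second is to introduce a matrix variable standing for $ww^\top$. This avoids the loss, but takes about $d^2$ variables. We study what lies between them:
\begin{quote}
\emph{How well can the absolute loss be truncated by a function that is convex in $D$ variables?}
\end{quote}
The answer is governed by
\begin{equation}\label{eqn:kappa}
\kappa=\kappa(d,D)=\min\Big\{\sqrt d,\ \frac{d^2}{D}\Big\},\qquad d\le D\le d^2 .
\end{equation}
Our contributions are the following.
\begin{itemize}
\item The smallest bias of a convex truncation with $D$ variables and level $T$ is $\Theta(\kappa\sigma^2/T)$ (Theorem~\ref{thm:bias}). Hence auxiliary variables give no gain in order until there are $d^{3/2}$ of them. The lower bound is unconditional. It assumes no symmetry or smoothness and allows any number of constraints.
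\item A block-diagonal semidefinite program has excess risk $O(\sigma\sqrt{(d+\kappa\log(1/\delta))/n})$ (Theorem~\ref{thm:upper}). For $\log(1/\delta)\gtrsim d\log d$, a finite-sample lower bound for convex truncations matches it up to $\sqrt{\log d}$ (Theorem~\ref{thm:lower}).
\item We determine the smallest bias under a moment condition of any order $p>1$ (Theorem~\ref{thm:p}). The threshold stays at $d^{3/2}$. For $p>2$, even $d^2$ variables lose a power of $d$.
\end{itemize}
The threshold has a geometric explanation. The amount that a convex truncation removes from the loss is controlled by a nonnegative function in a linear space of dimension about $D$. We show that for any such space there is a spherical cap of constant angle on which no nonnegative member of mean one stays above $O(D/d)$. An isotropic input that falls in the cap has a residual of order $\sqrt d$. Removing this residual requires $D/d\gtrsim\sqrt d$.

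\section{Related Work}
We first discuss estimators and then lower bounds.

\subsection{Truncation and Clipping}
The truncation of \citet{Cat12} was applied to least squares by \citet{AC11} and to general losses by \citet{BJL15}. The estimator (\ref{eqn:zz}) was extended to moments of order $p\in(1,2)$ by \citet{CJLX21} and \citet{XYYZ22}. All of these regression methods solve non-convex problems.

Methods that threshold a Euclidean norm are cheaper. Their confidence term is $\sqrt d\log(1/\delta)$, as shown for mean estimation by \citet{PBR19} and for clipped stochastic gradient descent by \citet{DNPSV24} and \citet{Liu26}. The applications in \citet{DNPSV24} include $\ell_1$-regression. \citet{Zha26} remove the factor $\sqrt d$ in nonsmooth stochastic optimization, using an internal representation that may be exponentially large. Semidefinite programming and spectral filtering remove it in polynomial time for mean estimation \citep{Hop20,CFB19,DL22}, and filtering has also been applied to regression \citep{PJL20}. The two ends of our upper bound are thus familiar rates. We also borrow from \citet{DL22} the idea of rounding a matrix variable to random vectors in the analysis. What is new here is the lower bound and the shape of the curve between the two ends.

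\subsection{Lower Bounds for Convex Losses}
Convex losses of the residuals are known to fail under adversarial corruption \citep{CCM13,CKMY21}. The closest statistical result that we know is Lemma~1 of \citet{PBR19}: a smooth convex loss of the distance $\|z-\theta\|$ estimates a contaminated mean with a bias that grows like $\sqrt d$. These results concern losses of a prescribed form, without auxiliary variables.

The number of variables needed by a consistent convex surrogate is studied by \citet{RA16} and \citet{FFW21}. We take from them the step of replacing the loss by its subgradients at one minimizer. Their criterion is exact consistency, which ERM already achieves here with $d$ variables. Two more ideas in our proof have precedents. The use of isoperimetry against one-sided guarantees appears in the lower bounds for distance-sensitive Bloom filters of \citet{GPSS17}. The averaging step in Lemma~\ref{lem:sample} is a PAC-Bayesian argument in the style of \citet{AC11}.

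\section{Our Results}
We define convex truncations, state the results for second moments, and then treat other moments. Throughout, $c$ and $C$ denote positive absolute constants, and $\kappa$ is given by (\ref{eqn:kappa}).

\subsection{Our Formulation}
\begin{ass}\label{ass:dom}
The domain $\W$ is the Euclidean unit ball of $\R^d$, where $d\ge16$, and $d\le D\le d^2$.
\end{ass}
\begin{ass}\label{ass:mom}
For given $p>1$ and $\sigma>0$, the distribution belongs to
\[
\Pc_p=\Big\{P:\ \sup_{w\in\W}\E\,|y-x^\top w|^p\le\sigma^p\Big\}.
\]
\end{ass}
Other radii of $\W$ are covered by rescaling $x$. We take $p=2$, which is the condition of \citet{ZZ18}, unless stated otherwise.

\begin{defn}\label{def:ct}
A \emph{convex truncation with $D$ variables} consists of a compact convex set $\Theta\subseteq\W\times\R^{D-d}$ that projects onto $\W$, and a loss $\phi(\theta;z)$ that is continuous and convex in $\theta=(w,\zeta)\in\Theta$, is measurable in $z=(x,y)$, and satisfies
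\begin{equation}\label{eqn:sandwich}
0\le\phi(\theta;z)\le|y-x^\top w| .
\end{equation}
Its \emph{bias} is the supremum of $R(w)-\E\phi(\theta;z)$ over $\theta\in\Theta$ and $P\in\Pc_p$. It has \emph{level} $T$ if for every $w\in\W$ some $\theta=(w,\zeta)\in\Theta$ satisfies $\phi(\theta;z)\le T$ for all $z$. The associated estimator is the $w$-part of a solution of
\begin{equation}\label{eqn:min}
\min_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\phi(\theta;z_i).
\end{equation}
\end{defn}

\paragraph{Remark 1}
The loss in (\ref{eqn:zz}) satisfies (\ref{eqn:sandwich}) and has bias at most $\alpha\sigma^2/2$. It lacks only convexity. Its convex envelope over $\W$ is a convex truncation. So are the Huber loss of slope one, the $\varepsilon$-insensitive loss, and the absolute loss multiplied by any weight $\omega(z)\in[0,1]$. Both $\Theta$ and $\phi$ may depend on $n$, $\delta$ and $\sigma$. Slack variables that belong to a single sample are not counted, since they can be minimized out inside $\phi$.

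\medskip
We now construct a convex truncation $\phi_{D,T}$. Let $\Lc=\{z:|y|+\|x\|>T\}$ be the set of large observations. If $D<d^{3/2}$, we use no auxiliary variables and put
\begin{equation}\label{eqn:drop}
\phi_{D,T}(w;z)=|y-x^\top w|\,\mathbf 1\{z\notin\Lc\}.
\end{equation}
If $D\ge d^{3/2}$, let $t=\lfloor D/d\rfloor\ge4$, and split the coordinates into $B=\lceil d/t\rceil\le4\kappa$ blocks of size at most $t$. Write $w_b$ for the part of $w$ in block $b$. The auxiliary variable is a block-diagonal symmetric matrix $M$ with blocks $M_1,\dots,M_B$. We put
\[
\Theta=\big\{(w,M):\ M_b\succeq w_bw_b^\top\ \text{for all }b,\ \ \tr M\le1\big\},
\]
\begin{equation}\label{eqn:block}
\phi_{D,T}(w,M;z)=\Big[\,|y-x^\top w|-\frac{B}{2T}\big(y^2+x^\top Mx\big)\mathbf 1\{z\in\Lc\}\Big]_+ .
\end{equation}
This uses at most $d+d(t+1)/2\le D$ variables. By Schur complements, (\ref{eqn:min}) is then a semidefinite program.

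\subsection{Theoretical Guarantees}
\begin{thm}\label{thm:bias}
Let Assumptions~\ref{ass:dom} and \ref{ass:mom} hold with $p=2$, and let $T\ge\kappa\sigma$. Every convex truncation with $D$ variables and level $T$ has bias at least $c\kappa\sigma^2/T$. The truncation $\phi_{D,T}$ has level $T$ and bias at most $C\kappa\sigma^2/T$.
\end{thm}

\paragraph{Remark 2}
The non-convex loss $\min\{|y-x^\top w|,T\}$ has bias at most $\sigma^2/(4T)$, so $\kappa$ is the price of convexity. The restriction on $T$ is harmless. For $T<\kappa\sigma$, the theorem applied at level $\kappa\sigma$ gives a bias of order $\sigma$, which the zero loss attains.

\medskip
The same factor appears in the excess risk. Let $w_*$ minimize $R$ over $\W$.

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{ass:dom} and \ref{ass:mom} hold with $p=2$, let $0<\delta<1$, and set
\[
T=\sigma\sqrt{\frac{\kappa n}{\log(4/\delta)}},\qquad
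\Delta=\sigma\sqrt{\frac{d+\kappa\log(4/\delta)}{n}} .
\]
Then $\phi_{D,T}$ has bias at most $C\Delta$. With probability at least $1-\delta$, every solution of (\ref{eqn:min}) satisfies $R(\widehat w)-R(w_*)\le C\Delta$.
\end{thm}

\begin{thm}\label{thm:lower}
Let Assumption~\ref{ass:dom} hold. Suppose that $\log(1/\delta)\ge Cd\log d$ and $n\ge C(D+\kappa\log(1/\delta))$, and put
\[
r=c\,\sigma\sqrt{\frac{\kappa\log(1/\delta)}{n\log d}} .
\]
For every convex truncation with $D$ variables and bias at most $r$, there is $P\in\Pc_2$ for which the following event has probability greater than $\delta$: every $\theta=(w,\zeta)$ whose objective in (\ref{eqn:min}) is within $r$ of the minimum satisfies $R(w)-R(w_*)>r$.
\end{thm}

\paragraph{Remark 3}
Theorem~\ref{thm:lower} assumes no bound on the level. Since it applies to approximate minimizers, it also covers all tie-breaking rules and all regularizers with values in $[0,r]$. For an illustration, take $D=d^a$, let $\log(1/\delta)$ be a large multiple of $d\log d$, and let $n$ be at least a large multiple of $d^2$. Up to $\sqrt{\log d}$, the smallest common bound on the bias and the excess risk is then of order
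\[
\frac{\sigma d^{3/4}}{\sqrt n}\quad\text{for }1\le a\le\frac32,\qquad\qquad
\frac{\sigma d^{(3-a)/2}}{\sqrt n}\quad\text{for }\frac32\le a\le2 .
\]
At this confidence, (\ref{eqn:zz}) still has excess risk $\widetilde O(\sigma\sqrt{d/n})$.

\subsection{Other Moment Conditions}
For general $p$, non-convex truncation has bias at most $\sigma^p/T^{p-1}$. The next theorem contains Theorem~\ref{thm:bias} as the case $p=2$.

\begin{thm}\label{thm:p}
Let Assumptions~\ref{ass:dom} and \ref{ass:mom} hold. Put $\mu=\kappa$ if $p\le2$ and $\mu=\sqrt d$ if $p>2$, and let $T\ge\mu\sigma$. Up to factors that depend only on $p$, the smallest bias of a convex truncation with $D$ variables and level $T$ is
\[
\kappa\,\mu^{p-2}\,\frac{\sigma^p}{T^{p-1}},
\]
and it is attained by $\phi_{D,T}$.
\end{thm}

\paragraph{Remark 4}
The price of convexity is $\kappa^{p-1}$ for $p\le2$ and $\kappa d^{p/2-1}$ for $p>2$. In both cases it equals $d^{(p-1)/2}$ until $D$ reaches $d^{3/2}$. A single loss is optimal for all $p$.

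\section{Analysis}
We write $\av$ for the average over a finite set and $\Omega=\{-1,1\}^d$. Given $L>0$, define
\[
z_g=(-Lg,\,L),\qquad g\in\Omega .
\]
The residual of $w$ at $z_g$ is $L(1+g^\top w)$. For a convex truncation, let
\[
\varepsilon(L)=1-\frac1L\min_{(0,\zeta)\in\Theta}\ \av_{g\in\Omega}\,\phi\big((0,\zeta);z_g\big)\in[0,1].
\]
Suppose that $L\ge\sigma$, and put $\eta=\big(\sigma/((1+\sqrt p)L)\big)^p\le1$. Draw a uniform $z_g$ with probability $\eta$, and the point $(0,0)$ otherwise. By Khintchine's inequality this distribution belongs to $\Pc_p$. Therefore
\begin{equation}\label{eqn:bias:eps}
\text{bias}\ \ge\ \eta L\,\varepsilon(L)=\frac{\sigma^p\,\varepsilon(L)}{(1+\sqrt p)^pL^{p-1}} .
\end{equation}

\subsection{Proof of Theorems~\ref{thm:bias} and \ref{thm:p}}
All of our lower bounds come from the following lemma. It says that a truncation with small bias must leave a large loss on a short list of points.

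\begin{lemma}\label{lem:core}
There are absolute constants $c_0\le1/4$ and $C_0$ with the following property. Let $\kappa\le\mu\le\sqrt d$, and let a convex truncation with $D$ variables satisfy $\varepsilon(L)\le c_0\kappa/\mu$. For every integer $m\ge C_0\kappa D/\mu^2$, there are $g_1,\dots,g_m\in\Omega$ and a unit vector $u$ such that
\[
\frac1m\sum_{i=1}^m\phi\big((u/2,\zeta);z_{g_i}\big)\ge L+\frac{\mu L}{448}\qquad\text{whenever }(u/2,\zeta)\in\Theta .
\]
\end{lemma}

The upper bounds use a rounding lemma.

\begin{lemma}\label{lem:round}
Let $M\succeq0$ satisfy $\tr M\le1$, and put $Q=y^2+x^\top Mx$. There is a random $v\in\W$, whose law depends only on $M$, such that for all $z$ and all $\tau>0$,
\[
Q^{1/2}\le\sqrt3\,\E_v|y-x^\top v|,\qquad
\min\{Q,\tau^2\}\le3\,\E_v\min\{(y-x^\top v)^2,\tau^2\}.
\]
\end{lemma}

\emph{Lower bound.} Take $L=448T/\mu\ge\sigma$. The conclusion of Lemma~\ref{lem:core} is impossible for a truncation of level $T$. Hence $\varepsilon(L)>c_0\kappa/\mu$, and (\ref{eqn:bias:eps}) gives the stated bound.

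\emph{Level of $\phi_{D,T}$.} Outside $\Lc$, the absolute loss is at most $T$. On $\Lc$, the loss (\ref{eqn:drop}) is zero. For (\ref{eqn:block}), write $s=|y-x^\top w|$ and note that
\[
s^2\le2y^2+2B\sum_b(x_b^\top w_b)^2\le2BQ .
\]
So on $\Lc$ the loss is at most $[s-s^2/(4T)]_+\le T$.

\emph{Bias of $\phi_{D,T}$.} The following bounds hold for all $T>0$. Lemma~\ref{lem:round} and Jensen's inequality give $\E Q^{p/2}\le(\sqrt3\sigma)^p$. Applying this with $M=I/d$, and using $(|y|+\|x\|)^2\le2d(y^2+\|x\|^2/d)$, we get
\begin{equation}\label{eqn:large}
P(\Lc)\le\big(\sqrt{6d}\,\sigma/T\big)^p .
\end{equation}
By H\"older's inequality, (\ref{eqn:drop}) has bias at most $\sigma(\sqrt{6d}\,\sigma/T)^{p-1}$. This is the stated bound, because $\kappa=\mu=\sqrt d$ when $D<d^{3/2}$. For (\ref{eqn:block}), we have $s-\phi_{D,T}\le\min\{s,\ 2\kappa Q\mathbf 1_\Lc/T\}$. We apply H\"older's inequality again. If $p\le2$, the expectation is at most
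\[
\Big(\frac{2\kappa}T\Big)^{p-1}\E\big[s^{2-p}Q^{p-1}\big]\le\Big(\frac{6\kappa}T\Big)^{p-1}\sigma^p .
\]
If $p>2$, it is at most
\[
\frac{2\kappa}T\big(\E Q^{p/2}\big)^{2/p}P(\Lc)^{1-2/p}\le\frac{6\kappa\sigma^2}T\Big(\frac{\sqrt{6d}\,\sigma}T\Big)^{p-2}.
\]

\subsection{Proof of Lemma~\ref{lem:core}}
The first step turns a convex truncation into a low-dimensional family of nonnegative functions.

\begin{lemma}\label{lem:linear}
Suppose that $\varepsilon(L)\le1/4$. There are a set $\Gamma\subseteq\Omega$ with $|\Gamma|\ge2^{d-1}$ and a linear space $\F$ of functions on $\Gamma$, of dimension at most $D+1$, with the following property. For every $\theta=(w,\zeta)\in\Theta$, some $f\in\F$ satisfies $f\ge0$, $\av_\Gamma f\le4\varepsilon(L)$, and
\[
\frac{\phi(\theta;z_g)}L\ge1+\frac{g^\top w}2-f(g)\qquad\text{for all }g\in\Gamma\text{ with }g^\top w\ge0 .
\]
\end{lemma}

The second step finds a short list of points in a cap, such that each member of the family is small on most of the list.

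\begin{lemma}\label{lem:sample}
Let $\Gamma\subseteq\Omega$ satisfy $|\Gamma|\ge2^{d-1}$, and let $\F$ be a space of functions on $\Gamma$ of dimension at most $N$. Let
\[
\frac1{28}\le\lambda\le\frac{\sqrt d}{28},\qquad A\ge C_1\Big(1+\frac{N\lambda^2}{d^2}\Big),\qquad m\ge\frac{1000N}A ,
\]
where $C_1$ is an absolute constant. There are a unit vector $u$ and points $g_1,\dots,g_m\in\Gamma$ with $g_i^\top u\ge\lambda$, such that every nonnegative $f\in\F$ with $\av_\Gamma f\le1$ satisfies
\[
\#\{i:f(g_i)>6000A\}\le m/500 .
\]
\end{lemma}

Apply Lemma~\ref{lem:sample} to the set and the space from Lemma~\ref{lem:linear}, with $N=D+1$, $\lambda=\mu/28$ and $A=3C_1\mu^2/\kappa$. This value of $A$ is allowed, because $N/d^2\le2/\kappa$ and $\mu\ge\kappa\ge1$. The condition on $m$ holds if $C_0$ is large.

Fix $\theta=(u/2,\zeta)\in\Theta$, and let $f$ be the function from Lemma~\ref{lem:linear}. Its average is at most $4c_0\kappa/\mu$. So, if $c_0$ is small, all but $m/500$ indices satisfy
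\[
f(g_i)\le6000A\cdot\frac{4c_0\kappa}\mu=72000\,C_1c_0\,\mu\le\frac\lambda8 .
\]
For these indices, $\phi(\theta;z_{g_i})/L\ge1+\lambda/4-\lambda/8$. The remaining losses are nonnegative. Since $\lambda\ge1/28$, the average of $\phi(\theta;z_{g_i})/L$ is at least
\[
\frac{499}{500}\Big(1+\frac\lambda8\Big)\ge1+\frac\lambda{16}=1+\frac\mu{448}.
\]

\subsection{Proof of Lemma~\ref{lem:round}}
Write $M=\sum_i\rho_ie_ie_i^\top$ with orthonormal $e_i$. Put $v=\sum_i\epsilon_i\sqrt{\rho_i}\,e_i$, where the $\epsilon_i$ are independent uniform signs. Then $\|v\|^2=\tr M\le1$. The variable $U=y-x^\top v$ satisfies $\E_vU^2=Q$ and $\E_vU^4\le3Q^2$. The first claim follows from H\"older's inequality $\E U^2\le(\E|U|)^{2/3}(\E U^4)^{1/3}$.

For the second claim, rescale so that $\tau=1$. If $Q\le2/3$, then
\[
\E_v\min\{U^2,1\}\ge\E_v\big[U^2-U^4/4\big]\ge Q/2 .
\]
If $Q>2/3$, shrinking $U$ until its second moment is $2/3$ gives $\E_v\min\{U^2,1\}\ge1/3$.

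\subsection{Proof of Lemma~\ref{lem:linear}}
Write $\varepsilon=\varepsilon(L)$ and $\phi_g=\phi(\cdot\,;z_g)/L$, extended by $+\infty$ outside $\Theta$. Let $\theta_0$ minimize $\av_g\phi_g$ over the subspace $Z=\{(0,\zeta)\}$. This subspace meets the relative interior of $\Theta$, because $\Theta$ projects onto $\W$ and $0$ is an interior point of $\W$. By the sum rule for subdifferentials \citep[Theorem~23.8]{Roc70}, there are $G_g\in\partial\phi_g(\theta_0)$ whose average is orthogonal to $Z$. Put
\[
a_g=\phi_g(\theta_0)\in[0,1],\qquad h_g(\theta)=a_g+G_g^\top(\theta-\theta_0)\le\phi_g(\theta).
\]
Let $\Gamma=\{g:a_g\ge1/2\}$. Since $\av_\Omega(1-a_g)=\varepsilon\le1/4$, we have $|\Gamma|\ge2^{d-1}$. Let $\F$ be spanned by $g\mapsto1-a_g$ and the $D$ coordinates of $g\mapsto G_g$.

Given $\theta=(w,\zeta)$, choose any $\theta'=(-w,\zeta')\in\Theta$ and define
\[
f(g)=2-h_g(\theta)-h_g(\theta')=2\Big(1-h_g\Big(\frac{\theta+\theta'}2\Big)\Big).
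\]
Its restriction to $\Gamma$ lies in $\F$. The midpoint belongs to $\Theta\cap Z$, where $\phi_g\le1$ by (\ref{eqn:sandwich}). Hence $f\ge0$ on $\Omega$. The orthogonality gives $\av_\Omega f=2\varepsilon$, and so $\av_\Gamma f\le4\varepsilon$.

Now let $g\in\Gamma$ and $s=g^\top w\ge0$. We claim that $h_g(\theta')\le1-s/2$. If $s\le1$, then (\ref{eqn:sandwich}) gives $h_g(\theta')\le1-s$. If $s>1$, the point $\theta_0+(\theta'-\theta_0)/s$ lies in $\Theta$ and has residual zero at $z_g$. Thus $a_g+(h_g(\theta')-a_g)/s\le0$, which gives $h_g(\theta')\le a_g-a_gs\le1-s/2$. We conclude that
\[
\phi_g(\theta)\ge h_g(\theta)=2-h_g(\theta')-f(g)\ge1+\frac s2-f(g).
\]

\subsection{Proof of Lemma~\ref{lem:sample}}
We use one fact about volumes, here and in the next proof. Let $K$ be a compact convex set of dimension at most $N$ that contains $0$. Let $a>0$, and let $\Pi$ be the uniform distribution on $(a+1)K$. For every $f\in K$, convexity gives $f+aK\subseteq(a+1)K$, and hence
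\begin{equation}\label{eqn:vol}
\Pi(f+aK)\ge\Big(\frac a{a+1}\Big)^N\ge e^{-N/a}.
\end{equation}
The following lemma is the source of the exponent $3/2$.

\begin{lemma}\label{lem:cap}
Let $\Gamma\subseteq\Omega$ satisfy $|\Gamma|\ge2^{d-2}$, let $\F$ be a space of functions on $\Gamma$ of dimension at most $N$, and let $1/28\le\lambda\le\sqrt d/28$. There are a unit vector $u$ and a probability distribution $\nu$ on $\{g\in\Gamma:g^\top u\ge\lambda\}$ such that
\[
\E_\nu f\le C\Big(1+\frac{N\lambda^2}{d^2}\Big)\av_\Gamma f\qquad\text{for every nonnegative }f\in\F .
\]
\end{lemma}

Let $K=\{f\in\F:f\ge0,\ \av_\Gamma f\le1\}$, and let $\bar f\in K$ be its centroid. The set $\Gamma'=\{g\in\Gamma:\bar f(g)\le2\}$ contains at least half of $\Gamma$. Apply Lemma~\ref{lem:cap} to $\Gamma'$ and the restriction of $\F$. If $C_1$ is large, we obtain $u$ and $\nu$ with
\[
\E_\nu f\le A\quad\text{for all }f\in K,\qquad\qquad\E_\nu\bar f\le2 .
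\]
Draw $g_1,\dots,g_m$ independently from $\nu$. Put $t=6000A$ and
\[
J(q)=\#\{i:q(g_i)>t\}-2m\,\nu(q>t),\qquad q\in\F .
\]
For fixed $q$ we have $\E e^{J(q)}\le1$, because $1+(e-1)s\le e^{2s}$ for $s\ge0$. So we can fix a sample with $\int e^J\,d\Pi\le1$, where $\Pi$ is uniform on $(A+1)K$.

Take any $f\in K$, and let $q$ be uniform on $f+AK$. By (\ref{eqn:vol}) and Jensen's inequality, $\E_qJ(q)\le N/A$. Moreover, $q\ge f$ pointwise, and $\E_q\E_\nu q=\E_\nu f+A\,\E_\nu\bar f\le3A$. Markov's inequality now gives
\[
\#\{i:f(g_i)>t\}\le\frac NA+\frac{6Am}t\le\frac m{500}.
\]

\subsection{Proof of Lemma~\ref{lem:cap}}
Let $j$ be the largest power of two not exceeding $d/(28\lambda)^2$. Then
\begin{equation}\label{eqn:j}
1\le j\le d,\qquad j\lambda\le\frac{\sqrt{jd}}{28},\qquad\frac1{jd}\le\frac{1568\,\lambda^2}{d^2}.
\end{equation}
We work with $j\times d$ sign matrices $X$.

\emph{Step 1: large sets of matrices are wide.} We claim that there is a finite list $U$ of unit vectors such that every set $\X$ of at least $2^{jd/2}$ sign matrices satisfies
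\begin{equation}\label{eqn:wide}
\av_{u\in U}\ \max_{X\in\X}\|Xu\|_1\ge\frac{\sqrt{jd}}{14}.
\end{equation}
The binary entropy of $1/10$ is less than $1/2$. So, by the Sauer--Shelah lemma, $\X$ realizes all sign patterns on some set of at least $jd/10$ entries. Let $G$ be a standard Gaussian $j\times d$ matrix. Choose $X\in\X$ as a function of these entries of $G$ alone, so as to match their signs. This shows that
\[
\E\max_{X\in\X}\langle G,X\rangle\ge\sqrt{\frac2\pi}\,\frac{jd}{10}\ge\frac{jd}{13}.
\]
Let $b_1,\dots,b_j\in\{-1,1\}^j$ be the rows of a Hadamard matrix, and let $\gamma_1,\dots,\gamma_j$ be independent standard Gaussian vectors in $\R^d$. Then $G$ has the law of $j^{-1/2}\sum_lb_l\gamma_l^\top$. Since $b_l^\top X\gamma_l\le\|X\gamma_l\|_1$, we get
\[
\E\max_{X\in\X}\|X\gamma_1\|_1\ge\frac{\sqrt j\,d}{13}.
\]
As $\E\|\gamma_1\|\le\sqrt d$, a uniformly random unit vector $u$ satisfies $\E\max_{X\in\X}\|Xu\|_1\ge\sqrt{jd}/13$. There are finitely many sets $\X$, so the law of large numbers yields the list $U$.

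\emph{Step 2: duality.} Let $K=\{f\in\F:f\ge0,\ \av_\Gamma f\le1\}$ and $a=8N/(jd)$. Put $A=C_2(1+a)$, where $C_2$ will be chosen below. It suffices to find $u$ and a distribution $\nu$ on
\[
\Gamma_u=\{g\in\Gamma:|g^\top u|\ge\lambda\}
\]
such that $\E_\nu f\le A$ for all $f\in K$. Indeed, we can then condition on the more likely sign of $g^\top u$, which costs a factor of two, replace $u$ by $-u$ if needed, and use (\ref{eqn:j}).

Suppose that no such pair exists. By the minimax theorem, for every $u\in U$ there is $f_u\in K$ with $f_u\ge A$ on $\Gamma_u$. (If $\Gamma_u$ is empty, take $f_u=0$.) For a matrix $X$ with rows $g_1,\dots,g_j\in\Gamma$, define a function on $U$ by
\[
S_X(u)=\sum_{i=1}^jf_u(g_i).
\]
The array $(f_u(g))_{u,g}$ has rank at most $N$. So the functions $S_X$ span a space $\F^*$ of dimension at most $N$.

\emph{Step 3: many of the $S_X$ have a common upper bound.} Let
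\[
K^*=\{S\in\F^*:S\ge0,\ \av_US\le2j\},
\]
and let $X$ be uniform on $\Gamma^j$. By Markov's inequality, $S_X\in K^*$ with probability at least $1/2$. For a uniform sign matrix, Hoeffding's inequality and a union bound over two $1/4$-nets show that the spectral norm exceeds $C_3\sqrt d$ with probability at most $2\cdot9^{2d}e^{-C_3^2d/8}$. This is at most $4^{-d-1}$ for a suitable absolute constant $C_3$. The law of $X$ has density at most $4^j\le4^d$ with respect to the uniform law. Thus, with probability at least $1/4$, we have both $S_X\in K^*$ and $\|X\|_2\le C_3\sqrt d$.

Let $\bar S$ be uniform on $(a+1)K^*$ and independent of $X$. For each $S_X\in K^*$, (\ref{eqn:vol}) shows that $\bar S\ge S_X$ pointwise with probability at least $e^{-jd/8}$. By Fubini's theorem, we can fix $\bar S\in(a+1)K^*$ such that
\[
\X=\big\{X\in\Gamma^j:\ S_X\le\bar S,\ \ \|X\|_2\le C_3\sqrt d\big\}
\]
has at least $\frac14e^{-jd/8}\,2^{j(d-2)}$ elements. Since $d\ge16$, this is at least $2^{jd/2}$.

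\emph{Step 4: the contradiction.} For $X\in\X$ and $u\in U$, at most $\bar S(u)/A$ rows of $X$ belong to $\Gamma_u$. By the Cauchy--Schwarz inequality,
\[
\|Xu\|_1\le j\lambda+C_3\sqrt{d\,\bar S(u)/A}.
\]
Maximize over $X$ and average over $u$. Using (\ref{eqn:wide}), (\ref{eqn:j}) and $\av_U\bar S\le2j(1+a)$, we obtain
\[
\frac{\sqrt{jd}}{14}\le\frac{\sqrt{jd}}{28}+C_3\sqrt{\frac{2jd}{C_2}} .
\]
This is false if $C_2>1568\,C_3^2$.

\subsection{Proof of Theorem~\ref{thm:upper}}
Write $\phi=\phi_{D,T}$, $k=\log(4/\delta)$ and $\tau=\sigma^2/\Delta$, and let $\E_n$ denote the sample average. The definitions give
\begin{equation}\label{eqn:scales}
\max\Big\{\frac{\kappa\sigma^2}T,\ \frac{Tk}n,\ \frac{\tau\kappa k}n\Big\}\le\Delta .
\end{equation}
The claim about the bias follows from the bound in the proof of Theorem~\ref{thm:p}.

The functions $F_1(s)=\min\{|s|,\tau\}$ and $F_2(s)=\min\{s^2/\tau,\tau\}$ are $2$-Lipschitz, and both lie between $0$ and $\min\{|s|,\tau\}$. Let
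\[
Z_l=\sup_{w\in\W}\big|(\E_n-\E)F_l(y-x^\top w)\big|,\qquad l=1,2 .
\]
Assumption~\ref{ass:mom}, applied to $w$ and $-w$, gives $\E y^2\le\sigma^2$ and $\E\|x\|^2\le d\sigma^2$. Symmetrization and contraction \citep{LT91} then yield $\E Z_l\le C\sigma\sqrt{d/n}$. For functions with values in $[0,\tau]$ and variances at most $\sigma^2$, the inequality of \citet{Bou02} gives $Z_l\le2\E Z_l+\sigma\sqrt{2k/n}+2\tau k/n$ with probability at least $1-e^{-k}$. So, with probability at least $1-\delta/2$, every $w\in\W$ satisfies
\begin{equation}\label{eqn:unif}
\E_nF_1(y-x^\top w)\ge R(w)-C\Delta,\qquad\E_nF_2(y-x^\top w)\le C\Delta .
\end{equation}

We next show that, with probability at least $1-3\delta/4$,
\begin{equation}\label{eqn:lowerunif}
\E_n\phi(\theta;z)\ge R(w)-C\Delta\qquad\text{for all }\theta=(w,\zeta)\in\Theta .
\end{equation}
The loss (\ref{eqn:drop}) is at least $F_1(y-x^\top w)-\tau\mathbf 1_\Lc$. In this case $\kappa=\sqrt d$, and (\ref{eqn:large}) gives $P(\Lc)\le6\kappa k/n$. By Bernstein's inequality, $\E_n\mathbf 1_\Lc\le C\kappa k/n$ with probability at least $1-\delta/4$. Now (\ref{eqn:lowerunif}) follows from (\ref{eqn:scales}) and (\ref{eqn:unif}).

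For the loss (\ref{eqn:block}), considering the cases $Q\le\tau^2$ and $Q>\tau^2$ separately shows that
\[
\phi(\theta;z)\ge F_1(y-x^\top w)-\Big(\frac{2\kappa}T+\frac1\tau\Big)\min\{Q,\tau^2\}.
\]
By Lemma~\ref{lem:round} and (\ref{eqn:unif}), we have $\E_n\min\{Q,\tau^2\}\le C\tau\Delta=C\sigma^2$ for all feasible $M$. Again (\ref{eqn:lowerunif}) follows from (\ref{eqn:scales}).

Finally, fix $\theta_*\in\Theta$ with $w$-part $w_*$. Its loss lies in $[0,T]$, with mean at most $R(w_*)$ and variance at most $\sigma^2$. With probability at least $1-\delta/4$, Bernstein's inequality gives
\[
\E_n\phi(\theta_*;z)\le R(w_*)+\sigma\sqrt{2k/n}+Tk/n\le R(w_*)+C\Delta .
\]
A solution of (\ref{eqn:min}) has no larger objective, so (\ref{eqn:lowerunif}) finishes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $k=\log(1/\delta)/\log d$, so that $r=c\sigma\sqrt{\kappa k/n}$. In this proof, $c$ and $C$ are the constants in the statement. We first choose $c$ small, and then $C$ large depending on $c$.

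\emph{The outliers.} Set
\[
\mu=\min\Big\{\sqrt d,\sqrt{\frac{\kappa n}k}\Big\},\qquad
L=\frac{c_0\kappa\sigma^2}{6\mu r},\qquad
H=\frac{\mu L}{448},\qquad
m=\Big\lfloor\frac{9rn}H\Big\rfloor+1 .
\]
Since $n\ge\kappa k$, we have $\kappa\le\mu\le\sqrt d$ and $r\le c\sigma$. Since $\mu r\le c\kappa\sigma$, we have $\sigma\le L\le\sigma^2/r$. The bias is at most $r$, so (\ref{eqn:bias:eps}) gives $\varepsilon(L)\le6rL/\sigma^2=c_0\kappa/\mu$.

Next, $9rn/H=C_4c^2k$, where $C_4=24192/c_0$. Hence
\[
C_4c^2k\le m\le2C_4c^2k\le n .
\]
Because $\kappa D\le d^2$, $k\ge Cd$ and $n\ge CD$, we also have
\[
\frac{\kappa D}{\mu^2}=\max\Big\{\frac{\kappa D}d,\ \frac{Dk}n\Big\}\le\frac kC .
\]
Thus $m\ge C_0\kappa D/\mu^2$, and Lemma~\ref{lem:core} provides $g_1,\dots,g_m$ and $u$. Consider the set
\[
V=\Big\{w:\ \frac1m\sum_{i=1}^m\phi\big((w,\zeta);z_{g_i}\big)<L+H\ \text{ for some }(w,\zeta)\in\Theta\Big\}.
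\]
It is convex, contains $0$, and does not contain $u/2$. By separation, there is a unit vector $v$ such that $v^\top w\le v^\top u/2\le1/2$ for all $w\in V$.

\emph{The distribution.} Let $z_*=(8rv,\,8r)$ and $\beta=r^2/(8d\sigma^2)$. Let $P$ put mass $1-\beta$ on $z_*$ and mass $\beta/m$ on each $z_{g_i}$, counted with multiplicity. For $w\in\W$, the residual at $z_*$ is $8r(1-v^\top w)$. The residual at $z_{g_i}$ has magnitude at most $2\sqrt d\,L\le2\sqrt d\,\sigma^2/r$. So every residual has second moment at most $(16r)^2+\sigma^2/2\le\sigma^2$, which means that $P\in\Pc_2$. We also have
\[
R(v)\le\beta\cdot\frac{2\sqrt d\,\sigma^2}r\le\frac r4,\qquad\qquad
R(w)\ge(1-\beta)\,4r\ge2r\quad\text{for }w\in V .
\]
Thus every $w\in V$ has excess risk greater than $r$.

\emph{The bad event.} Suppose that the sample consists, in some order, of $z_{g_1},\dots,z_{g_m}$ and $n-m$ copies of $z_*$. By (\ref{eqn:sandwich}), a point $(0,\zeta)\in\Theta$ has total loss at most $8rn+mL$. So any $\theta$ whose objective is within $r$ of the minimum has total loss at most $9rn+mL<m(L+H)$. Since losses are nonnegative, its $w$-part belongs to $V$.

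We have $n\beta=c^2\kappa k/(8d)$, and so $1/(16C_4d)\le n\beta/m\le1$. The probability of the event is therefore at least
\[
\frac{n!}{(n-m)!}\Big(\frac\beta m\Big)^m(1-\beta)^n\ \ge\ \Big(\frac{n\beta}{em}\Big)^me^{-2n\beta}\ \ge\ d^{-C_5m}
\]
for an absolute constant $C_5$ that does not depend on $c$. If $2C_4C_5c^2<1$, this is greater than $d^{-k}=\delta$.

\section{Conclusion and Future Work}
We have determined how the number of variables limits convex truncation of the absolute loss. Under a second moment condition, the price of convexity is $\min\{\sqrt d,d^2/D\}$. Discarding large observations is optimal up to $d^{3/2}$ variables, and block-diagonal semidefinite programs are optimal from there to $d^2$.

Our lower bounds concern losses that satisfy (\ref{eqn:sandwich}) and have small bias. They do not cover arbitrary convex losses, or iterative algorithms that change the loss as they run. We do not know whether the same curve holds for all convex losses. It also remains to close the $\sqrt{\log d}$ gap between Theorems~\ref{thm:upper} and \ref{thm:lower}, and to continue the curve of Theorem~\ref{thm:p} beyond $D=d^2$ when $p>2$.

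\end{document}
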